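\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\nomi}{\mathbf{i}}
\newcommand{\nomj}{\mathbf{j}}
\newcommand{\nomk}{\mathbf{k}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\HL}{\mathcal{H}(@,\dn)}
\newcommand{\HT}{\mathcal{H}(@,\dn,\blacklozenge)}
\newcommand{\D}[1]{\langle\mathsf{#1}\rangle}
\newcommand{\B}[1]{[\mathsf{#1}]}
\newcommand{\Rel}[1]{R_{\mathsf{#1}}}
\newcommand{\Dback}{\langle\bar{\mathsf{n}}\rangle}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\wid}{\mathrm{wd}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\emptyset}{\varnothing}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Lower Bounds on Sahlqvist Definability\\ in Hybrid Logic with Binder}
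\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how many state variables a Sahlqvist inequality of $\HL$ needs in order to define the frames of a given modal formula. For every $k$, some elementary canonical modal formula needs exactly $k$. The number needed is not bounded by any computable function of the length of the formula, even for elementary canonical formulas in one propositional variable. On finite frames it can happen that no number is enough: we give a modal formula whose finite frames are first-order definable, but are not the finite frames of any single Sahlqvist inequality, nor of any other $\HL$-formula that has a first-order correspondent on all frames.
\end{abstract}

\section{Introduction}

\paragraph{Hybrid Logic}
The language $\HL$ has two kinds of names for worlds. Nominals are fixed before evaluation starts, so on frames they act as a universal quantifier prefix. State variables are bound by $\dn$ during evaluation. We call the number of different state variables in a formula its \emph{width}. With unlimited width, $\HL$ is as expressive as the bounded fragment of first-order logic \cite{ABM01}.

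\paragraph{Correspondence Theory}
Sahlqvist formulas \cite{Sa75} are elementary and canonical. So are the inductive formulas \cite{GV06}, and the modal formulas on which $\mathsf{SQEMA}$ \cite{CGV06} or $\mathsf{ALBA}$ \cite{CP12} succeeds. These methods express the frame condition by nominals and converse and global modalities, with no state variables. The classical formula beyond the method of minimal valuations is the conjunction of transitivity with the McKinsey axiom \cite{vB83}. On transitive frames the latter amounts to $\Diamond\dn x.\Box x$, which has width one. Elementarity is undecidable \cite{Ch91}, but this does not exclude that all correspondents, however hard to find, fit into a fixed width.

\paragraph{Correspondence Theory with the Binder}
Zhao \cite{Zh21} defined Sahlqvist inequalities for $\HL$ and computed their first-order correspondents by an algorithm $\mathsf{ALBA}^{\dn}$; a completeness theory for a subclass is in \cite{Zh22}. This Sahlqvist class contains all pure formulas. Now van Benthem \cite{vB83} proved that a first-order sentence preserved under generated subframes, disjoint unions and bounded morphic images is equivalent to some $\forall x\,\chi(x)$ with $\chi$ bounded. By \cite{ABM01} it follows that
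\begin{quote}
$(*)$\quad every elementary modal formula has the same frames as a Sahlqvist inequality of $\HL$.
\end{quote}
See \cite{tC05} for frame definability in hybrid languages. Hodkinson \cite{Ho06} characterized the modal logics of elementary frame classes, again by means of pure sentences of $\HL$.

\paragraph{Our results}
By $(*)$, extending Zhao's theorem to further modal formulas amounts to translating them into Sahlqvist inequalities. We prove lower bounds for all such translations. Nominals and propositional variables are never restricted.
\begin{enumerate}
\item With the converse modality available, the propositional variables of a Sahlqvist inequality can be eliminated without raising its width (Theorem \ref{Thm:Elim}).
\item For every $k\geq1$, some elementary canonical modal formula needs width exactly $k$. No set of Sahlqvist inequalities of smaller width even defines a class with the same modal logic (Theorem \ref{Thm:Hierarchy}).
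\item The width needed by elementary canonical modal formulas in one propositional variable has no computable bound. The same holds for the number of variables in infinitary counting logic behind a finite universal prefix (Theorem \ref{Thm:Growth}). Hence finitely many first-order connectives cannot replace the binder in the pure output language of a correspondence algorithm, even together with graded modalities and fixed points (Corollary \ref{Cor:Connectives}).
\item The statement $(*)$ becomes false if both elementarity and equivalence are restricted to finite frames (Theorem \ref{Thm:Finite}). Adding the converse modality restores it (Proposition \ref{Prop:Converse}).
\end{enumerate}

The third result combines the construction of Cai, F\"urer and Immerman \cite{CFI92} with a coding of counter machines in the style of \cite{Ch91,CZ97}. The passage from variables to connectives is Gabbay's \cite{Ga81}. The main work is to hide the Cai--F\"urer--Immerman structures from the nominals while keeping the modal formula elementary and canonical.

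First-order definability of the finite frames of a modal logic is studied in \cite{BSS06,Ta26,vBtCY26}. Closest to the fourth result is a theorem of van Benthem, ten Cate and Yang \cite[Theorem 3.10]{vBtCY26}: the syntactic characterization of first-order sentences preserved under generated subframes fails in the finite. We obtain such a failure for the finite frames of a single modal formula, and so for a class closed under all three frame operations.

\paragraph{Structure of the paper}
Section \ref{Sec:Prelim} fixes the terminology, and Section \ref{Sec:Sahl} proves the elimination theorem. Section \ref{Sec:Pairs} gives a construction of elementary canonical formulas, which is applied in Sections \ref{Sec:Hierarchy} and \ref{Sec:Growth}. Section \ref{Sec:Finite} treats finite frames, and Section \ref{Sec:Conclusion} concludes.

\section{Preliminaries}\label{Sec:Prelim}

\subsection{Language and Semantics}

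The formulas of $\HL$ are given by
$$\phi::=p\mid\bot\mid\top\mid t\mid\neg\phi\mid\phi\land\phi\mid\phi\lor\phi\mid\phi\to\phi\mid\Box\phi\mid\Diamond\phi\mid @_t\phi\mid\dn x.\phi,$$
where $t$ is a nominal $\nomi$ or a state variable $x$. They are evaluated in a frame $\F=(W,R)$ under a valuation and an assignment, which make every $t$ true at exactly one point. The operator $@_t$ moves evaluation to that point, and $\dn x$ assigns the current point to $x$. The language $\HT$ also has the diamond $\blacklozenge$ of $R^{-1}$.

A formula is \emph{valid} in $\F$, and $\F$ is a \emph{frame of} it, if it is true everywhere under all valuations and assignments. An inequality $\phi\leq\psi$ is valid if $\phi\to\psi$ is. Validity of $\HL$-formulas is preserved under generated subframes. Replacing free state variables by fresh nominals does not affect validity, so we assume that inequalities have none.

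A formula is \emph{pure} if it has no propositional variables. It is \emph{modal} if it has no nominals, state variables, $@$, $\dn$ or $\blacklozenge$. A \emph{constant} is a pure modal formula. A formula is \emph{elementary} if it has the same frames as a first-order sentence.

A \emph{descriptive frame} is a frame with a Stone topology in which each $R[x]$ is closed and $\Diamond$ preserves clopen sets. In such a frame, $R$-images of closed sets are closed. A modal formula is \emph{canonical} if it is valid in the underlying frame of every descriptive frame where it is valid under all clopen valuations.

We call a modal formula \emph{simple} if it is a conjunction of constants and of implications $\alpha\to\beta$, where $\alpha$ is built from variables and constants by $\land,\lor,\Diamond$, and $\beta$ is positive in all variables. By Sahlqvist's theorem, simple formulas are elementary and canonical \cite{Sa75,BdRV01}.

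\subsection{Counting logic}

The logic $C^m$ has $m$ variables, infinite conjunctions and disjunctions, and the quantifiers ``there are at least $n$'' for all $n\in\mathbb{N}$. A \emph{$\forall C^m$-sentence} has the form $\forall z_1\ldots\forall z_n\,\chi$, where $n$ is any natural number and $\chi$ is a $C^m$-sentence when the $z_i$ are read as individual constants.

The \emph{bijective $m$-pebble game} \cite{He96} is played on two structures with $m$ pairs of pebbles. In each round Spoiler picks up a pair, Duplicator chooses a bijection between the structures, and Spoiler puts the pair on an element and its image. Duplicator wins if, initially and after every round, the pebbled pairs and the individual constants form a partial isomorphism. We use the standard fact that if Duplicator has a winning strategy, then the structures satisfy the same $C^m$-sentences.

\section{Sahlqvist inequalities and their width}\label{Sec:Sahl}

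\begin{definition}[Sahlqvist inequalities](cf.\ \cite[Section 4]{Zh21})
In the signed generation trees $+\phi$ and $-\psi$, the sign changes exactly on passing to the argument of $\neg$ or to the first argument of $\to$. The \emph{outer} nodes are $+\lor,+\land,+\Diamond,-\land,-\lor,-\Box,-{\to}$. The \emph{inner} nodes are $+\land,+\Box,-\lor,-\Diamond$. In addition, $\neg$, $@$ and $\dn x$ with either sign are both outer and inner.

Given a map $\epsilon$ from propositional variables to $\{1,\partial\}$, a leaf is \emph{critical} if it is $+p$ with $\epsilon(p)=1$ or $-p$ with $\epsilon(p)=\partial$. The inequality $\phi\leq\psi$ is \emph{Sahlqvist} if, for some $\epsilon$, every path in $+\phi$ or $-\psi$ from the root to a critical leaf consists of outer nodes followed by inner nodes. Either part may be empty.
\end{definition}

We identify a formula $\psi$ with $\top\leq\psi$. The conjunction of a simple formula with a pure $\HL$-formula is then Sahlqvist, with $\epsilon$ constantly $1$.

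\begin{definition}[Width]
The \emph{width} of a formula or inequality is the number of different state variables in it. For an elementary modal formula $\phi$, let $\wid(\phi)$ be the least $k$ such that $\phi$ has the same frames as a set of Sahlqvist inequalities, each of width at most $k$.
\end{definition}

The algorithm $\mathsf{ALBA}^{\dn}$ handles inner binders by introducing fresh quantified state variables and global modalities. We first show that neither is necessary.

\begin{theorem}\label{Thm:Elim}
Every Sahlqvist inequality of width $k$ has the same frames as a pure $\HT$-sentence of width at most $k$. Hence it has the same frames as a first-order $\forall C^{k+2}$-sentence.
\end{theorem}

\begin{lemma}\label{Lem:Forest}
Let $\pi$ be a string of operators $\Box,@_t,\dn x$ such that $\pi p$ is a sentence beginning with some $@_{\nomi}$. There is a pure $\HT$-formula $\mu_\pi$ of width $0$ such that, in every model, $\pi p$ is true iff $p$ holds wherever $\mu_\pi$ does.
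\end{lemma}

\begin{proof}
We build a finite forest with one root for each nominal in $\pi$. Read $\pi$ from left to right, keeping a current node. The operator $@_t$ moves to the node of $t$. The operator $\dn x$ makes the current node the node of $x$. The operator $\Box$ adds a new child of the current node and moves to it. Let $e$ be the last current node. Unfolding the truth definition shows that $\pi p$ is true iff $p$ holds at $h(e)$ for every homomorphism $h$ from the forest to the frame that sends each root to the value of its nominal.

It remains to define the set of these points $h(e)$. Suspend the tree containing $e$ from $e$. Working upwards, give each node the conjunction of its nominal (or $\top$) and of one formula $\Diamond\chi$ or $\blacklozenge\chi$ for each neighbour below it. Here $\chi$ is the formula of the neighbour, and the direction of the edge determines the modality. Do the same for every other tree, suspended from its root $\nomj$, and prefix the result by $@_{\nomj}$. The conjunction of these formulas with the formula of $e$ is $\mu_\pi$.
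\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Elim}]
The inequality $\phi\leq\psi$ fails in $\F$ iff $\phi\land\neg\psi$ is satisfiable in $\F$. Replace $p$ by $\neg p$ whenever $\epsilon(p)=\partial$, and pass to negation normal form. The critical leaves become the unnegated propositional variables, and on the path to such a leaf no $\lor$ or $\Diamond$ comes after a $\Box$. So the result $\chi$ is generated by
\begin{align*}
\beta&::=p\mid\nu\mid\beta\land\beta\mid\Box\beta\mid @_t\beta\mid\dn x.\beta,\\
\chi&::=\beta\mid\chi\land\chi\mid\chi\lor\chi\mid\Diamond\chi\mid @_t\chi\mid\dn x.\chi,
\end{align*}
where $\nu$ is \emph{negative}, that is, has no unnegated propositional variable.

Start with $@_{\nomi}\chi$ for a fresh $\nomi$. Distribute $@$ over $\land$ and $\lor$, and rewrite
$$@_{\nomj}@_{\nomk}\chi'\ \mapsto\ @_{\nomk}\chi',\qquad
@_{\nomj}\dn x.\chi'\ \mapsto\ @_{\nomj}\chi'[\nomj/x],\qquad
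@_{\nomj}\Diamond\chi'\ \mapsto\ @_{\nomj}\Diamond\nomk\land @_{\nomk}\chi',$$
where only free occurrences of $x$ are replaced, and $\nomk$ is fresh in the last rule. No step changes satisfiability in $\F$. We reach a combination by $\land,\lor$ of sentences $@_{\nomj}\beta$. Since $\Box$, $@$ and $\dn$ distribute over $\land$, this is equivalent to a disjunction of sentences
$$\nu\land\pi_1p_1\land\dots\land\pi_np_n,$$
with $\nu$ a negative sentence and the $\pi_i$ as in Lemma \ref{Lem:Forest}. No new state variable has been used.

For each disjunct, obtain $\nu'$ from $\nu$ by replacing each $p$ by $\bigvee\{\mu_{\pi_i}:p_i=p\}$. Given the values of the nominals, these formulas define the least valuation that makes all $\pi_ip_i$ true. As $\nu$ is negative, the disjunct is satisfiable in $\F$ iff $\nu'$ is. The conjunction of the sentences $\neg\nu'$ is therefore the required pure sentence.

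Its standard translation needs one variable for each state variable and two alternating variables for the point of evaluation. The nominals form the universal prefix.
\end{proof}

\section{Constructing elementary canonical formulas}\label{Sec:Pairs}

A \emph{defined modality} is an abbreviation
$$\langle a\rangle p:=\gamma_0\land\Diamond(\gamma_1\land\dots\land\Diamond(\gamma_n\land p)\ldots)$$
with constants $\gamma_i$, and $[a]$ is its dual. In every frame it is the diamond of a first-order definable relation $R_a$. In a descriptive frame, each $R_a[x]$ is closed.

\begin{definition}[Bounded pair]
Let $\D r$ and $\D u$ be defined modalities. Modal formulas $\theta,\sigma$ form a \emph{bounded pair} if:
\begin{enumerate}
\item $\theta$ is canonical and has the same frames as a simple formula $\theta'$;
\item there is an $N\in\mathbb N$ such that, in every frame of $\theta$, the relation $\Rel u$ is symmetric and transitive, and its \emph{classes} (the nonempty sets $\Rel u[x]$) have at most $N$ points;
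\item $\sigma$ is built from variables by Boolean connectives and by defined modalities $\langle a\rangle$ such that $R_a\subseteq\Rel u$ in every frame of $\theta$.
\end{enumerate}
A class is \emph{solvable} if some valuation makes $\sigma$ true throughout it. We put
$$\Phi(\theta,\sigma):=\theta\land(\D r\top\to\D r\D u\neg\sigma).$$
\end{definition}

\begin{proposition}\label{Prop:Pairs}
Let $\theta,\sigma$ be a bounded pair and let $\phi=\Phi(\theta,\sigma)$.
\begin{enumerate}
\item A frame of $\theta$ validates $\phi$ iff every point with an $\Rel r$-successor has one in an unsolvable class.
\item $\phi$ is canonical.
\item $\phi$ has the same frames as a Sahlqvist inequality, and so is elementary.
\end{enumerate}
\end{proposition}

\begin{proof}
In a frame of $\theta$ the classes are pairwise disjoint, and the truth of $\sigma$ in a class depends only on the valuation in that class. Call $w$ \emph{bad} if $\Rel r[w]$ is nonempty and meets no unsolvable class.

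For item 1, a point that is not bad satisfies the second conjunct of $\phi$ under every valuation. If $w$ is bad, choose a solving valuation on each class that meets $\Rel r[w]$. Their union makes $\D r\top\land\B r\B u\sigma$ true at $w$.

For item 2, let $\phi$ be valid under all clopen valuations of a descriptive frame. The underlying frame validates $\theta$. Suppose that it has a bad point $w$, and let $v\in\Rel r[w]$. The set $\Rel u[v]$ is finite, so each of its subsets is the trace of a clopen set. Hence some clopen valuation $V_v$ makes $\B u\sigma$ true at $v$. The truth set $U_v$ of $\B u\sigma$ under $V_v$ is clopen, and it contains every class that it meets.

By compactness, finitely many sets $U_{v_1},\dots,U_{v_n}$ cover $\Rel r[w]$. Let $V$ agree with $V_{v_i}$ on $U_{v_i}\setminus\bigcup_{j<i}U_{v_j}$ and be empty elsewhere. This valuation is clopen, and no class is split between the pieces. So it makes $\B r\B u\sigma$ true at $w$, a contradiction.

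For item 3, solvability depends only on the isomorphism type of the class with respect to the relations $R_a$ used in $\sigma$. For each unsolvable structure $A$ on $\{1,\dots,n\}$ with $n\leq N$, put
$$\chi_A:=\D u\dn x_1\ldots\D u\dn x_n.\Big(\B u\bigvee_i x_i\land\bigwedge_{i\neq j}\neg @_{x_i}x_j\land\bigwedge_{a,i,j}\pm @_{x_i}\langle a\rangle x_j\Big),$$
where $\pm$ is a negation exactly when $iR_aj$ fails in $A$. This sentence says that the current point lies in a class isomorphic to $A$. By item 1, $\phi$ has the same frames as $\theta'\land(\D r\top\to\D r\bigvee_A\chi_A)$.
\end{proof}

\section{Strictness of the width hierarchy}\label{Sec:Hierarchy}

\begin{theorem}\label{Thm:Hierarchy}
For every $k\geq1$ there is an elementary canonical modal formula $\phi_k$ with $\wid(\phi_k)=k$. Moreover, no set of Sahlqvist inequalities of width less than $k$ defines a class of frames with the same modal logic as the frames of $\phi_k$.
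\end{theorem}

In this section, $\D rp:=\Diamond\Box\bot\land\Diamond(\Diamond\top\land p)$ and $\D up:=\Box\Diamond\top\land\Diamond p$. Let $\theta_k$ be the conjunction of
\begin{gather*}
p\to\B u\D up,\qquad\D u\D up\to\D up,\qquad\D r\D up\to\D rp,\qquad\B r\D u\top,\\
\bigwedge_{1\leq i\leq k+2}\D up_i\to\bigvee_{1\leq i<j\leq k+2}\D u(p_i\land p_j).
\end{gather*}
The last formula bounds the size of classes by $k+1$. The formula
$$\sigma_n(\vec p):=\bigwedge_{1\leq i\leq n}\D u\Big(p_i\land\bigwedge_{1\leq j\leq n,\ j\neq i}\neg p_j\Big)$$
can be made true in a class iff the class has at least $n$ points. So $\theta_k,\sigma_{k+1}$ is a bounded pair, and $\phi_k:=\Phi(\theta_k,\sigma_{k+1})$ is elementary and canonical.

A \emph{fan} consists of a root, at least one dead end, and at least one cluster, all disjoint, with $xRy$ iff $x$ is the root and $y$ is not, or $x$ and $y$ lie in the same cluster.

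\begin{lemma}\label{Lem:Fan}
In a frame of $\theta_k$, every point satisfying $\D r\top$ generates a fan with clusters of size at most $k+1$. Such a fan validates $\phi_k$ iff it has a cluster of size at most $k$.
\end{lemma}

\begin{proof}
The point sees a dead end, so it lies in no class. Its successors other than dead ends are its $\Rel r$-successors, and by the third and fourth conjuncts they form a union of classes. A point $x$ of a class sees no dead end, so $R[x]=\Rel u[x]$ is that class. This proves the first claim. Conversely, such a fan validates $\theta_k$, its classes are its clusters, and only its root has $\Rel r$-successors. Apply Proposition \ref{Prop:Pairs}(1).
\end{proof}

\begin{lemma}\label{Lem:Delete}
Let $\G$ be a fan whose clusters have size $k$ or $k+1$, with infinitely many of size $k+1$. Let $\F$ arise by deleting the clusters of size $k$. Then every pure $\HT$-sentence $\chi$ of width less than $k$ that is valid in $\G$ is valid in $\F$.
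\end{lemma}

\begin{proof}
Let the state variables of $\chi$ be among $x_1,\dots,x_{k-1}$. Fix values in $\F$ for the nominals of $\chi$, and use the same values in $\G$. Let $Z$ consist of the root, the dead ends and the finitely many clusters containing such a value. Call tuples $(w_0,\dots,w_{k-1})$ in $\F$ and $(v_0,\dots,v_{k-1})$ in $\G$ \emph{matched} if, for all $i,j$:
\begin{itemize}
\item $w_i=v_i$ whenever one of the two lies in $Z$;
\item $w_i=w_j$ iff $v_i=v_j$;
\item $w_i,w_j$ share a cluster iff $v_i,v_j$ do.
\end{itemize}
Read entry $0$ as the current point and entry $i\geq1$ as the value of $x_i$. We show by induction that matched tuples satisfy the same subformulas of $\chi$. The cases of atoms, Boolean connectives, $@$ and $\dn$ are immediate.

For the modalities, let $w\in\F$, and choose $v\in\G$ by the first rule that applies.
\begin{itemize}
\item If $w\in Z$, take $v=w$. If $w=w_i$ with $i\geq1$, take $v=v_i$.
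\item If $w$ shares a cluster with some $w_i$, $i\geq0$, take $v$ in the cluster of $v_i$ and different from $v_1,\dots,v_{k-1}$. This is possible because the cluster has at least $k$ points.
\item Otherwise take $v$ in a cluster outside $Z$ that contains no $v_i$.
\end{itemize}
Then $(w,w_1,\dots,w_{k-1})$ and $(v,v_1,\dots,v_{k-1})$ are matched. Also, $w$ shares a cluster with $w_0$ iff $v$ does with $v_0$. Hence $w_0Rw$ iff $v_0Rv$, and $wRw_0$ iff $vRv_0$. The same rules work from $\G$ to $\F$, which completes the induction. Since every tuple of $\F$ is matched with itself, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Hierarchy}]
By Proposition \ref{Prop:Pairs}(1), $\phi_k$ has the same frames as
$$\theta_k\land\big(\D r\top\to\D r\D u\dn x_1\ldots\D u\dn x_k.\B u(x_1\lor\dots\lor x_k)\big),$$
so $\wid(\phi_k)\leq k$.

Suppose that $\Sigma$ is a set of Sahlqvist inequalities of width less than $k$ whose frames have the same modal logic as those of $\phi_k$. With pairwise different variables $\vec p,\vec q,s_0,s_1,\ldots$, let
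$$\Gamma:=\{\B r\sigma_k(\vec p)\}\cup\Big\{\D r\Big(\sigma_{k+1}(\vec q)\land\B u\big(s_n\land\bigwedge_{j<n}\neg s_j\big)\Big):n\in\mathbb N\Big\}.$$
This set is satisfiable in the fan with one cluster of size $k$ and infinitely many of size $k+1$, which validates $\phi_k$. So each finite part of $\Gamma$ is satisfiable in a frame of $\Sigma$. The members of $\Sigma$ are elementary, so by compactness all of $\Gamma$ holds at some point of a model on a frame of $\Sigma$.

The subframe $\G$ generated by that point validates $\Sigma$, and hence $\phi_k$. By Lemma \ref{Lem:Fan} and the choice of $\Gamma$, it is a fan as in Lemma \ref{Lem:Delete}. By that lemma and Theorem \ref{Thm:Elim}, the fan $\F$ validates $\Sigma$, and hence $\phi_k$. But all clusters of $\F$ have size $k+1$, which contradicts Lemma \ref{Lem:Fan}.
\end{proof}

\section{Uncomputable growth of the width}\label{Sec:Growth}

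The formulas $\phi_k$ are longer than $k$, and they need state variables only in order to count. The next theorem removes both limitations.

\begin{theorem}\label{Thm:Growth}
For every computable $h:\mathbb N\to\mathbb N$ there is an elementary canonical modal formula $\phi$ in one propositional variable such that, for $m=h(|\phi|)$:
\begin{enumerate}
\item no set of $\forall C^m$-sentences has the same countable frames as $\phi$;
\item no single $\forall C^m$-sentence has the same finite frames as $\phi$;
\item $\wid(\phi)>m$.
\end{enumerate}
\end{theorem}

\subsection{Simulating several modalities}\label{Sub:Sharp}

We use a simulation in the spirit of Thomason \cite{Th74}. For a finite alphabet $\Lambda=\{a_1,\dots,a_\ell\}$, put
$$\delta_j:=\Box^{j+1}\bot\land\Diamond^j\top,\qquad\gamma_j:=\Diamond\delta_j\land\neg\delta_{j+1},\qquad
\langle a_j\rangle p:=\gamma_0\land\Diamond(\gamma_j\land\Diamond(\gamma_0\land p)).$$
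Given a structure $\mathbb S=(S,(R_a)_{a\in\Lambda})$, the frame $\mathbb S^\sharp$ has points $d_j$ and $(s,j)$, for $s\in S$ and $0\leq j\leq\ell$. Its edges are
$$d_{j+1}\to d_j,\qquad(s,j)\to d_j,\qquad(s,j)\to(s,j),\qquad(s,0)\to(s,j),$$
and $(s,j)\to(s',0)$ whenever $j\geq1$ and $sR_{a_j}s'$.

The points $(s,j)$ are reflexive, so $\delta_j$ holds only at $d_j$. Thus $\gamma_j$ holds exactly at the points $(s,j)$. It follows that the defined relations $R_a$ of $\mathbb S^\sharp$ form a copy of $\mathbb S$ on $S\times\{0\}$ and leave all other points isolated. The axioms in this section and the next are written with the modalities of $\Lambda$, and they are true at isolated points. So they are valid in $\mathbb S^\sharp$ iff they are valid in $\mathbb S$.

\subsection{The formula of a counter machine}

Let $M$ be a two-counter machine with initial state $q_0$ and halting state $q_*$. Every state $q\neq q_*$ has one instruction, either ``increment counter $i$ and go to $q'$'' or ``if counter $i$ is zero go to $q'$, otherwise decrement it and go to $q''$''. It is undecidable whether $M$ halts when started with both counters zero \cite{Mi67}.

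Let $B$ be the group of the eight vectors of even weight in $\mathbb Z_2^4$. The alphabet consists of $\mathsf r,\mathsf u,\mathsf f,\mathsf e,\mathsf n,\bar{\mathsf n},\mathsf o,\mathsf c_1,\mathsf c_2$, the states of $M$, and the elements of $B$. We write $\mathsf o$ and $q$ also for the constants $\D o\top$ and $\langle q\rangle\top$.

In the intended frames, a class has one level for each moment of the run. The constant $\mathsf o$ marks level $0$, the letter $\mathsf f$ means ``same level'', and $\mathsf n$ means ``next level''. The letter $\mathsf c_i$ points to the level whose number is the value of counter $i$. Let $\theta_M$ be the conjunction of the following formulas.
\begin{itemize}
\item[(A1)] $p\to\B u\D up$,\quad $\D u\D up\to\D up$,\quad $\D fp\lor\D ep\lor\D np\to\D up$.
\item[(A2)] $p\to\B n\Dback p$,\quad $p\to[\bar{\mathsf n}]\D np$.
\item[(A3)] $\mathsf o\land\D u(\mathsf o\land p)\to\D fp$,\quad $\D f\D np\to\B n\D fp$.
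\item[(A4)] $\D fp\to\bigvee_{b\in B}\langle b\rangle p$,\quad and $\langle b\rangle p\to[b]p$ for each $b\in B$.
\item[(A5)] $\mathsf o\to q_0\land\langle\mathsf c_1\rangle\mathsf o\land\langle\mathsf c_2\rangle\mathsf o$,\quad $q_*\to\B n\bot$.
\item[(A6)] For each state $q$ whose instruction acts on counter $i$, the formula
$$q\land\langle\mathsf c_{3-i}\rangle p\to\B n\langle\mathsf c_{3-i}\rangle p.$$
For an increment, also $q\land\langle\mathsf c_i\rangle p\to\B n(q'\land\langle\mathsf c_i\rangle\Dback p)$. For a test, also
$$q\land\langle\mathsf c_i\rangle\mathsf o\to\B n(q'\land\langle\mathsf c_i\rangle\mathsf o),\qquad
q\land\langle\mathsf c_i\rangle\Dback p\to\B n(q''\land\langle\mathsf c_i\rangle p).$$
\item[(Ind)] $\B u(\mathsf o\to p)\land\B u(p\to\B np)\to\B up$.
\end{itemize}
Put $\sigma:=\D fp\land(p\to\B e\neg p)$ and $\phi_M:=\Phi(\theta_M,\sigma)$. The formula $\phi_M$ is computable from $M$, and its only variable is $p$.

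\begin{lemma}\label{Lem:Machine}
If $M$ halts, then $\theta_M,\sigma$ is a bounded pair. Hence $\phi_M$ is elementary and canonical.
\end{lemma}

\begin{proof}
Let $M$ halt after $T$ steps, and put $\lambda_j:=\Dback^j\mathsf o$ and $\lambda:=\bigvee_{j\leq T}\lambda_j$. Consider a frame of the simple formulas (A1)--(A6). By (A2), $\lambda_{j+1}$ holds exactly at the $\Rel n$-successors of points satisfying $\lambda_j$. If after $j\leq T$ steps $M$ is in state $q$ with counter values $a_1,a_2$, then
$$\lambda_j\to q\land\langle\mathsf c_1\rangle\lambda_{a_1}\land\langle\mathsf c_2\rangle\lambda_{a_2}$$
holds everywhere. For $j=0$ this is (A5), and the induction step is (A6) with suitable $\lambda_a$ in place of $p$. For $j=T$ we obtain $\lambda_T\to\B n\bot$ from (A5). So both $\mathsf o\to\lambda$ and $\lambda\to\B n\lambda$ hold everywhere.

Consequently the instance $p:=\lambda$ of (Ind) yields $\B u\lambda$. Conversely, suppose that $\B u\lambda$ holds everywhere. Then each point of a class is reached by an $\Rel n$-path from a point satisfying $\mathsf o$. By (A1) the path lies in the class, so (Ind) is valid. Thus $\theta_M$ has the same frames as the simple formula made of (A1)--(A6) and the constant $\B u\lambda$.

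If $\theta_M$ is valid under all clopen valuations of a descriptive frame, then the underlying frame validates (A1)--(A6). It also validates $\B u\lambda$, because $\lambda$ defines a clopen set. Hence $\theta_M$ is canonical.

Finally, in a frame of $\theta_M$, any two points of a class that satisfy $\lambda_j$, equal or not, are $\Rel f$-related. The two formulas of (A3) give the base case and the induction step. By (A4), each $\Rel f[x]$ has at most $8$ points. So a class has at most $8(T+1)$ points. The remaining conditions follow from (A1).
\end{proof}

\subsection{The lower bound}

Let $M$ halt after $T$ steps, and let $m\geq3$ satisfy $m^2\leq T+1$. Identify the vertices of the toroidal grid $\mathbb Z_m\times\mathbb Z_m$ with different numbers in $\{0,\dots,T\}$. At each vertex $v$, match the four incident edges with the four coordinates of $\mathbb Z_2^4$. For $b\in B$, write $b(v,\eta)$ for the coordinate matched with the edge $\eta$.

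For a map $\tau$ from the edges to $\mathbb Z_2$, the structure $\mathbb C_\tau$ has domain $\{0,\dots,T\}\times B$, with \emph{levels} $\{j\}\times B$. Its relations are as follows.
\begin{itemize}
\item $\Rel u$ is total, $\Rel r$ is empty, and $\Rel f$ relates all points of the same level.
\item $\Rel n$ relates all of level $j$ to all of level $j+1$, and $R_{\bar{\mathsf n}}$ is its converse.
\item $R_{\mathsf c_i}$ relates all of level $j$ to all of level $a$, where $a\leq j$ is the value of counter $i$ after $j$ steps.
\item $\Rel o$ is the identity on level $0$, and $R_q$ is the identity on the levels $j$ such that $M$ is in state $q$ after $j$ steps.
\item For $b\in B$, $R_b$ is the map $(j,a)\mapsto(j,a+b)$.
\item $(v,a)\Rel e(v',a')$ iff $\eta=vv'$ is an edge and $a(v,\eta)+a'(v',\eta)\neq\tau(\eta)$.
\end{itemize}
Each $\mathbb C_\tau$ validates $\theta_M$, by inspection of the axioms. Fix an edge $\eta_0$ in a row of the grid. Write $\mathbb C_0$ for the case $\tau=0$, and $\mathbb C_1$ for the case that $\tau$ is $1$ exactly on $\eta_0$. The next lemma is the argument of \cite{CFI92}, adapted to these structures.

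\begin{lemma}\label{Lem:CFI}
$\mathbb C_0$ is solvable and $\mathbb C_1$ is not. Duplicator wins the bijective $m$-pebble game on them.
\end{lemma}

\begin{proof}
In $\mathbb C_0$, make $p$ true exactly at the points $(j,0)$. If $\mathbb C_1$ were solvable, we could pick a point $(v,a_v)$ satisfying $p$ for each vertex $v$. Then $a_v(v,\eta)+a_{v'}(v',\eta)=\tau(\eta)$ for all edges $\eta=vv'$. The left sides sum to $0$, since each $a_v$ has even weight, while the right sides sum to $1$.

For $g\in B^{T+1}$, the bijection $\beta_g:(j,a)\mapsto(j,a+g_j)$ from $\mathbb C_0$ to $\mathbb C_1$ is an isomorphism for all relations except $\Rel e$. Say that $g$ has \emph{defect} $\zeta$ if $\zeta$ is the only edge $\eta=vv'$ with $g_v(v,\eta)+g_{v'}(v',\eta)\neq\tau(\eta)$. In that case $\beta_g$ also preserves and reflects $\Rel e$, except between the levels at the two ends of $\zeta$. The tuple $g=0$ has defect $\eta_0$. If the defect $\zeta$ meets another edge $\zeta'$ at $v$, we can move it to $\zeta'$ by flipping the two corresponding coordinates of $g_v$.

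Call a vertex \emph{occupied} if its level carries a pebble. Duplicator maintains a tuple $g$ such that $\beta_g$ matches the pebbled pairs, and the defect of $g$ lies in a row with at most one occupied vertex. Then at most one end of the defect is occupied, so the pebbles form a partial isomorphism.

After Spoiler picks up a pair, at most $m-1$ vertices are occupied. So some row and some column are entirely unoccupied. The unoccupied vertices in the row of the defect form a connected set, which contains an end of the defect and meets that column. Hence a path of unoccupied vertices leads from an end of the defect to the unoccupied row. Duplicator moves the defect along this path onto an edge of that row, changing $g$ only at unoccupied vertices, and plays $\beta_g$. The invariant holds again after Spoiler's move.
\end{proof}

\begin{lemma}\label{Lem:Lower}
No set of $\forall C^m$-sentences has the same countable frames as $\phi_M$, and no single one has the same finite frames.
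\end{lemma}

\begin{proof}
For $1\leq\kappa\leq\omega$, let $\mathbb S_\kappa$ consist of $\kappa$ disjoint copies of $\mathbb C_0$ and a root. The root is $\Rel r$-related to all other points and takes part in no other relation. By Proposition \ref{Prop:Pairs}(1), $\mathbb S_\kappa^\sharp$ refutes $\phi_M$. If $\mathbb T$ arises by replacing one copy by $\mathbb C_1$, then $\mathbb T^\sharp$ validates $\phi_M$.

Let $\forall z_1\ldots\forall z_n\,\chi$ be a $\forall C^m$-sentence with $n<\kappa$ that holds in $\mathbb T^\sharp$. We claim that it holds in $\mathbb S_\kappa^\sharp$. Given values for $\vec z$, choose a copy of $\mathbb C_0$ such that no value has the form $(s,j)$ with $s$ in that copy. Let this be the copy that is replaced. Duplicator follows the strategy of Lemma \ref{Lem:CFI}, counting a pebble on $(s,j)$ as a pebble on $s$. She plays $(s,j)\mapsto(\beta_g(s),j)$ over the chosen copy and the identity elsewhere. This wins the game on $\mathbb S_\kappa^\sharp$ and $\mathbb T^\sharp$ with the values of $\vec z$ as individual constants, which proves the claim.

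Taking $\kappa=\omega$ gives the first assertion, and taking $\kappa=n+1$ gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Growth}]
Put $m_M:=h(|\phi_M|)+3$. If every halting machine $M$ halted within $m_M^2$ steps, halting would be decidable. So some $M$ halts after more than $m_M^2$ steps. Lemma \ref{Lem:Machine} shows that $\phi_M$ is elementary and canonical. Lemma \ref{Lem:Lower}, applied with $m_M$, gives items 1 and 2. Together with Theorem \ref{Thm:Elim} it also gives item 3.
\end{proof}

\begin{corollary}\label{Cor:Connectives}
Let $\mathcal L$ extend the language without state variables by finitely many connectives, each interpreted by a first-order formula $\chi(y,P_1,\dots,P_n)$ over $R$ and $=$ with unary $P_i$. Allow also all graded modalities, and least and greatest fixed points of monotone formulas. Then there is an elementary canonical modal formula in one variable whose frames are not defined by any set of $\mathcal L$-formulas without free propositional variables.
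\end{corollary}

\begin{proof}
Let $m\geq2$ bound the number of variables in the defining formulas $\chi$. On countable frames, a fixed point equals its $\omega_1$-th approximant, so fixed points can be replaced by infinite disjunctions and conjunctions. Then the standard translation stays within $m$ variables and the individual constants for nominals. Indeed, to translate a connective, permute the variables of $\chi$ so that the desired one is free, and replace each atom $P_iy'$ by the translation of the $i$-th argument at $y'$. So on countable frames, validity of an $\mathcal L$-formula without free propositional variables is expressed by a $\forall C^m$-sentence. Apply Theorem \ref{Thm:Growth}(1) with $h$ constantly $m$.
\end{proof}

The corollary applies in particular to the output languages of $\mathsf{SQEMA}$, of $\mathsf{ALBA}$ for basic modal logic, and of the recursive extensions of $\mathsf{SQEMA}$ \cite{CGV10}.

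\section{Correspondence on finite frames}\label{Sec:Finite}

On finite frames, Sahlqvist inequalities also capture some non-elementary modal formulas. For instance, L\"ob's axiom has the same finite frames as $(\Diamond\Diamond p\to\Diamond p)\land\dn x.\Box\neg x$. Nevertheless, $(*)$ has no finite analogue.

\begin{theorem}\label{Thm:Finite}
There is a modal formula $\psi$ in one propositional variable such that:
\begin{enumerate}
\item some first-order sentence has the same finite frames as $\psi$;
\item no such sentence is preserved under generated subframes of arbitrary frames.
\end{enumerate}
Hence no elementary $\HL$-formula, and in particular no Sahlqvist inequality, has the same finite frames as $\psi$.
\end{theorem}

We use Section \ref{Sub:Sharp} with the alphabet $\{\mathsf n,\mathsf t,\mathsf c,\mathsf s\}$, and write $\mathsf t(x)$ and $\mathsf c(x)$ for $\Rel t[x]$ and $\Rel c[x]$. Let $\psi$ be the conjunction of:
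\begin{itemize}
\item[(F1)] $\D np\to\B np$;
\item[(F2)] $\D cp\lor\D t\D sp\to\D tp$;
\item[(F3)] $\D n\D cp\to\D c\D sp$;
\item[(F4)] $\D c\top\land\D tp\to\D n\D tp$;
\item[(F5)] $\B c\bot\to(\D n\D tp\leftrightarrow\D t\D sp)$;
\item[(L)] $\B t(\B sp\to p)\to\B tp$.
\end{itemize}
The formulas (F1)--(F5) express the following first-order conditions.
\begin{itemize}
\item Each $x$ has at most one $\Rel n$-successor $x^+$, and $\mathsf c(x^+)\subseteq\Rel s[\mathsf c(x)]$ if it exists.
\item $\mathsf t(x)$ contains $\mathsf c(x)$ and is closed under $\Rel s$.
\item If $\mathsf c(x)\neq\emptyset$, then $x^+$ exists and $\mathsf t(x)\subseteq\mathsf t(x^+)$.
\item If $\mathsf c(x)=\emptyset$, then $\mathsf t(x^+)=\Rel s[\mathsf t(x)]$, where $\mathsf t(x^+)$ is read as $\emptyset$ if $x^+$ does not exist.
\end{itemize}
Given these conditions, a finite frame validates (L) iff no $\mathsf t(x)$ contains an $\Rel s$-cycle. Indeed, the complement of a cycle refutes (L) as a value of $p$, and without cycles (L) is well-founded induction. The role of $\mathsf c$ is to force a first-order certificate of acyclicity to exist, while letting it lie arbitrarily far ahead of $x$.

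\begin{lemma}\label{Lem:FO}
A finite frame of (F1)--(F5) validates (L) iff for every $x$:
\begin{itemize}
\item[(a)] there is a $y$ with $\mathsf c(y)=\emptyset$ and $\mathsf t(x)\subseteq\mathsf t(y)$;
\item[(b)] if $\mathsf t(x)\neq\emptyset$, then $\Rel s[\mathsf t(x)]\neq\mathsf t(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $\mathsf t(x)$ contains no cycle. If it is nonempty, one of its points has no $\Rel s$-predecessor in it, which gives (b). Put $x_0=x$, and $x_{j+1}=x_j^+$ as long as $\mathsf c(x_j)\neq\emptyset$. Then $\mathsf t(x)\subseteq\mathsf t(x_j)$ and $\mathsf c(x_j)\subseteq\Rel s^j[\mathsf t(x)]$. The last set is empty for large $j$. So the sequence stops, and its last member witnesses (a).

Conversely, assume (a) and (b), and let $Z\subseteq\mathsf t(x)$ be a cycle. By (a) there is a $y$ with $\mathsf c(y)=\emptyset$ and $Z\subseteq\mathsf t(y)$. Choose it with $\mathsf t(y)$ minimal. Since $Z\subseteq\Rel s[\mathsf t(y)]$, the point $y^+$ exists, $Z\subseteq\mathsf t(y^+)$ and $\mathsf c(y^+)=\emptyset$. By (b), $\mathsf t(y^+)\subsetneq\mathsf t(y)$, a contradiction.
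\end{proof}

For $n\geq1$ we define two structures. All relations not mentioned are empty.
\begin{itemize}
\item $\mathbb T_n$ consists of an $\Rel s$-path $a_1,\dots,a_n$ and an $\Rel n$-path $x_1,\dots,x_n,y_1,\dots,y_n$. Here $\mathsf c(x_i)=\{a_i\}$, $\mathsf t(x_i)=\{a_1,\dots,a_n\}$ and $\mathsf t(y_i)=\{a_i,\dots,a_n\}$.
\item $\mathbb U_n$ consists of an $\Rel s$-path $a_1,\dots,a_n$, an $\Rel s$-cycle $z_1,\dots,z_n$ and an $\Rel n$-cycle $x_1,\dots,x_n$. Here $\mathsf c(x_i)=\{z_i\}$, and $\mathsf t(x_i)$ consists of all $a$-points and $z$-points.
\end{itemize}
Then $\mathbb T_n$ validates $\psi$, while $\mathbb U_n$ refutes (L). Let $\mathbb T$ and $\mathbb U$ be the ultraproducts of these two sequences over a nonprincipal ultrafilter.

\begin{lemma}\label{Lem:Ultra}
$\mathbb U$ is isomorphic to a generated substructure of $\mathbb T$.
\end{lemma}

\begin{proof}
On the $a$-points of $\mathbb T$, the relation $\Rel s$ is an injective partial function without finite components. Exactly one point has no predecessor, and exactly one has no successor. There are $2^{\aleph_0}$ points. So they form one forward ray, one backward ray and $2^{\aleph_0}$ copies of $\mathbb Z$. The same description applies to the $a$-points and $z$-points of $\mathbb U$ taken together. Let $\iota$ be an $\Rel s$-isomorphism from the latter set onto the former.

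For an $x$-point $x$ of $\mathbb U$ with $\mathsf c(x)=\{z\}$, let $\iota(x)$ be the unique $x$-point of $\mathbb T$ with $\mathsf c(\iota(x))=\{\iota(z)\}$. The extended map is injective, and $\mathsf t(\iota(x))=\iota[\mathsf t(x)]$. The point $z$ has an $\Rel s$-successor $z'$, and $\iota(z')$ is the successor of $\iota(z)$. Hence $\iota(x)^+$ is the $x$-point attached to $\iota(z')$, which is $\iota(x^+)$. So, for each relation, $\iota$ maps the successors of every point onto the successors of its image.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Finite}]
Item 1 follows from Lemma \ref{Lem:FO}. For item 2, let $\chi$ be a first-order sentence that is preserved under generated subframes and holds in all finite frames of $\psi$. The operation $\sharp$ commutes with ultraproducts and turns generated substructures into generated subframes. Since $\chi$ holds in every $\mathbb T_n^\sharp$, it holds in $\mathbb T^\sharp$. By Lemma \ref{Lem:Ultra} it holds in $\mathbb U^\sharp$, and therefore in some $\mathbb U_n^\sharp$. But this finite frame refutes $\psi$.
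\end{proof}

A standard locality argument shows that the converse modality is all that is missing.

\begin{proposition}\label{Prop:Converse}
If a modal formula $\phi$ has the same finite frames as a first-order sentence $\chi$, then it has the same finite frames as a pure $\HT$-sentence.
\end{proposition}

\begin{proof}
We may assume that $\phi$ has a finite frame. By Gaifman's theorem \cite{Gai82}, $\chi$ is equivalent to a Boolean combination of sentences ``there are $n$ points at pairwise distance greater than $2r$ that satisfy $\xi$''. Here the quantifiers of $\xi(x)$ range over the ball of radius $r$ around $x$, and distance ignores the direction of edges.

Let $\Xi$ be the set of those $\xi$ that are satisfied in no finite frame of $\phi$. Let $\G$ be a finite nonempty disjoint union of finite frames of $\phi$, with enough summands to make true all the Gaifman sentences with $\xi\notin\Xi$. Suppose that no point of a finite frame $\F$ satisfies a member of $\Xi$. Then $\F\uplus\G$ and $\G$ agree on the Gaifman sentences, so $\F\uplus\G$ validates $\phi$, and so does $\F$. Thus $\forall x\bigwedge_{\xi\in\Xi}\neg\xi(x)$ defines the finite frames of $\phi$.

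Finally, put $Dp:=p\lor\Diamond p\lor\blacklozenge p$. To express $\xi(x)$ by a pure sentence, begin with $\dn x$. Translate existential quantification of $y$ over the ball by $@_xD^r\dn y$, the atom $Ryz$ by $@_y\Diamond z$, and $y=z$ by $@_yz$.
\end{proof}

\section{Conclusion}\label{Sec:Conclusion}

The Sahlqvist inequalities of $\HL$ define the frames of every elementary modal formula, but only because their supply of state variables is unlimited. Every finite width is needed by some elementary canonical modal formula, and the width needed has no computable bound. On finite frames, some modal formulas with a first-order correspondent escape every extension of the Sahlqvist class within $\HL$ whose members are elementary on all frames.

We leave two questions open. The first is whether $\wid$ is bounded on the elementary modal formulas that have only transitive frames. The second is whether the uncomputable lower bound persists if, as in Theorem \ref{Thm:Hierarchy}, the inequalities need only define a class with the right modal logic.

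\end{document}
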